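\documentclass[3p]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{mydef}[lemma]{Definition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\let\leq\leqslant
\let\geq\geqslant
\newcommand{\R}{\mathbb R}
\newcommand{\calL}{\mathcal L}
\newcommand{\calV}{\mathcal V}
\newcommand{\BP}{\noindent{\bf Proof. }}
\newcommand{\EP}{\hspace*{\fill}$\blacksquare$\par\medskip}

\begin{document}
\begin{frontmatter}

\title{Optimal worst-case attenuation of accelerations in vehicle platoons with actuation delays by hysteretic spacing policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
String stability guarantees that a manoeuvre of the leader does not grow along a platoon. This paper determines how fast it can be made to decay. The leader's velocity lies in $[0,V]$, follower $i$ has a known actuation delay $\phi_i$ and must keep its gap in $[0,h_iV]$ with $h_i>\phi_i$, and information travels no faster than in a predecessor--follower structure. If the leader's acceleration is bounded by $A$, the infimum over all controllers, linear or not, of the worst-case peak acceleration of vehicle $n$ is
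\[
\Big(\frac1A+\frac2V\sum_{i\leq n}(h_i-\phi_i)\Big)^{-1}.
\]
The corresponding value is found for every $\calL_p$ norm, $1<p<\infty$, for leaders that make a given number of monotone manoeuvres. For each $p$, a delayed spacing policy with a hysteretic memory comes arbitrarily close to these values for all $n$ at once, assuming exact models and measurements. It is string stable, and it needs neither communication nor the position of the vehicle in the platoon. As a consequence, the least acceleration energy per manoeuvre of a homogeneous platoon of $N$ vehicles grows like $\log N$. A string stable linear policy shared by all vehicles costs at least order $\log^2N$, and at least order $\sqrt N$ if it is fixed and analytic at the origin. The price of the hysteretic policy is that its steady-state gap at intermediate velocities depends on the past.
\end{abstract}

\end{frontmatter}

\section{Introduction}

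A platoon uses road space to smooth the motion of its leader. The amount of space is set by the \emph{spacing policy}, most often a constant time headway \cite{IC}, and the usual requirement on the result is \emph{string stability}: no vehicle may amplify the motion of its predecessor \cite{SH,PWN}. Actuation delays make this requirement costly. Headways that suffice in their presence are given, for instance, in \cite{MPD}.

Wijnbergen, de Haan and Lefeber \cite{WHL} put the delay into the spacing policy itself, building on \cite{WB}; see also the delay-based policy of \cite{BJ}. Their delayed policies can be tracked exactly by decentralized controllers, so that the policy alone determines how a manoeuvre propagates. The delayed constant spacing policy has a headway equal to the delay $\phi$, and it passes every manoeuvre on unchanged. Any headway $h>\phi$ therefore leaves a surplus $h-\phi$ that can be spent on smoothing. In their conclusion they ask whether states of the predecessor in the spacing policy can improve string stability, and how a string stable tracking controller can minimize fuel consumption. Both questions lead to the one studied here: \emph{how much attenuation can the surplus headway buy, and which spacing policy obtains it?}

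Recent designs combine string stability with safety or input constraints \cite{TSB,TBB}, or relax the spacing during transients by a braking-distance term \cite{BKVM} or a virtual mass--spring--damper \cite{MCRS}. Their aim is to exclude collisions or to limit amplification. Active damping of waves has been shown in experiments \cite{Stern}, and integral constraints are known for linear strings \cite{MB}. We are not aware of an earlier result that identifies the fastest possible decay along a platoon. This paper does so for the norms of the acceleration. The $\calL_\infty$ norm measures the braking and traction that a vehicle needs, and the squared $\calL_2$ norm is a common proxy for the energy lost in transients.

First, we prove a lower bound for all controllers that keep the gaps in $[0,h_iV]$ and react no sooner than a predecessor--follower structure allows. They may be nonlinear, time-varying and different for each vehicle.

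Secondly, we construct a delayed spacing policy that meets this bound up to an arbitrarily small factor, for all vehicles simultaneously. For the peak acceleration, and any leader with velocity in $[0,V]$, it strengthens string stability to
\begin{equation}\label{eq_intro}
\frac1{|a_i|_\infty}\geq\frac1{|a_{i-1}|_\infty}+\frac{2\sigma_i}{V},
\end{equation}
where $\sigma_i$ can be any positive number below $h_i-\phi_i$. The tracking controller uses on-board measurements only. For $\calL_p$ norms with $1<p<\infty$ there is an equally sharp law, for leaders that make at most $K$ monotone manoeuvres. In a homogeneous platoon the least worst-case total acceleration energy is then
\[
\frac{4KV^2}{9(h-\phi)}\log N+O(1).
\]

Thirdly, we show that conventional policies miss this order of growth. The total energy is at least of order $\sqrt N$ for the three policies of \cite{WHL}. The same holds for nonlinear controllers that keep the velocities in $[0,V]$ and follow a single-valued spacing curve with uniformly bounded gain. No string stable linear policy shared by all vehicles does better than order $\log^2N$, even if it is tuned to $N$.

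The memory of the new policy lives on the plane of the Preisach model of hysteresis \cite{Preisach,Visintin}. That convex hysteresis loops dissipate waves and oppose shocks is known from hyperbolic equations \cite{Krejci}, and hysteresis has been used to describe human driving \cite{Zhang,CF}. Here it is a design tool. The relays of the Preisach model are replaced by buffers that fill and drain at a finite rate, and this yields the exact inequality \eqref{eq_intro} for a single vehicle. The proofs also use the relation between order preservation and contraction from \cite{CT} and the argument behind an inequality of Sz.-Nagy \cite{Nagy}.

Section~\ref{sec_problem} formulates the problem and states the main theorem. The policy and its controller are constructed in Section~\ref{sec_design}. Section~\ref{sec_analysis} proves the upper and lower bounds and treats conventional policies. A numerical illustration follows in Section~\ref{sec_numbers}, and Section~\ref{sec_conclusion} concludes.

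\section{Motivation and problem formulation}\label{sec_problem}

As in \cite{WHL}, the followers $i=1,\dots,N$ obey
\begin{equation}\label{eq_model}
\dot q_i(t)=v_i(t),\qquad \dot v_i(t)=a_i(t),\qquad \tau_i\dot a_i(t)=-a_i(t)+u_i(t-\phi_i),
\end{equation}
with known constants $\tau_i>0$ and $\phi_i\geq0$ and locally integrable inputs. The leader has position $q_0$, a locally absolutely continuous velocity $v_0$ and acceleration $a_0=\dot v_0$. The gap $\Delta_i=q_{i-1}-q_i$ is measured net of the standstill distance. Unless stated otherwise the platoon starts \emph{at rest}: all positions and velocities and the followers' accelerations vanish at $t=0$, and $u_i=0$ on $[-\phi_i,0)$. After subtracting a uniform motion, the interval $[0,V]$ below can stand for any range of velocities of width $V$.

The $\calL_p$ norm on $[0,\infty)$ is written $|\cdot|_p$. Throughout, $p\in(1,\infty]$ and
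\[
r=\frac p{p-1}\in[1,\infty),\qquad \gamma=\Big(1+\frac1r\Big)^r,\qquad \Phi_n=\sum_{i=1}^n\phi_i .
\]
Thus $(r,\gamma)=(1,2)$ for $p=\infty$ and $(r,\gamma)=(2,9/4)$ for $p=2$.

To see why linear policies use their headway poorly, let the leader accelerate from $0$ to $V$, and let each vehicle filter the velocity of its predecessor with the same nonnegative impulse response of unit mass and finite variance. Then $a_n/V$ is the density of a sum of independent random delays. The mean of this sum determines the road space, and it grows like $n$. Its spread determines the smoothing, and it grows only like $\sqrt n$.

Suppose instead that each vehicle passes the velocity $\alpha$ a time $\phi+\eta(\alpha)$ after its predecessor, with $\eta$ increasing. Then the spread grows like $n$. A convex spacing curve has this effect on slow accelerations, but it has the opposite effect on braking, where high velocities are passed first. To stretch manoeuvres in both directions, the extra delay must grow with the change in velocity \emph{since the last reversal}. This calls for hysteresis.

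\begin{mydef}\label{def_leader}
A function on $[0,\infty)$ has \emph{at most $K$ manoeuvres} if $[0,\infty)$ is the union of at most $K$ intervals on each of which the function is monotone. For $A>0$ and an integer $K\geq1$, the class $\calV_p(A,K)$ consists of the leader velocities $v_0:[0,\infty)\to[0,V]$ with $v_0(0)=0$, with $|a_0|_p\leq A$ and with at most $K$ manoeuvres. If $p=\infty$, we also allow $K=\infty$, which removes the last restriction, and we read $K^{1-r}$ as $1$.
\end{mydef}

A \emph{strategy} is any rule that assigns inputs $u_1,\dots,u_N$ to each $v_0\in\calV_p(A,K)$. Fix headways $h_i>\phi_i$.

\begin{mydef}\label{def_admissible}
A strategy is \emph{admissible} if the following hold on $\calV_p(A,K)$:
\begin{enumerate}[$i)$]
\item the followers remain at rest if the leader does, and if two leader velocities agree on $[0,t]$, then the two motions of vehicle $n$ agree on $[0,t+\Phi_n]$;
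\item $0\leq\Delta_i(t)\leq h_iV$ for all $i$ and all $t\geq0$;
\item $|a_i|_p<\infty$ for all $i$.
\end{enumerate}
\end{mydef}

Part $i)$ holds for every controller that preserves the state of rest and computes $u_i(t)$ from the motion of vehicles $i-1$ and $i$ up to time $t$. This includes the three controllers designed in \cite{WHL}. Faster communication is discussed in Remark~\ref{rem_comm}. Part $ii)$ excludes collisions and allows no more space than the headway $h_i$ takes at top speed. No particular spacing policy is imposed.

\begin{problem}\label{prb}
For each $n$, find the infimum over all admissible strategies of $\sup\{|a_n|_p: v_0\in\calV_p(A,K)\}$. Find a spacing policy and a decentralized controller that approach it.
\end{problem}

One might expect that the optimal strategy depends on $n$, on $A$ and on $K$. The main result shows that a single controller serves all of them.

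\begin{theorem}\label{thm_main}
Let $p\in(1,\infty]$, $h_i>\phi_i$ and $\varepsilon\in(0,1)$, and put
\begin{equation}\label{eq_J}
J_n=\Big(A^{-r}+\gamma K^{1-r}V^{-r}\sum_{i=1}^n(h_i-\phi_i)\Big)^{-1/r}.
\end{equation}
\begin{enumerate}[$i)$]
\item For every admissible strategy there is a smooth $v_0\in\calV_p(A,K)$ such that $|a_n|_p\geq(1-\varepsilon)J_n$ for all $n=1,\dots,N$.
\item There is a predecessor--follower controller for vehicle $i$, depending only on $p,V,\varepsilon$ and $\tau_i,\phi_i,h_i$, with the following property. For all $N$, $A$ and $K$ the resulting strategy is admissible, and $|a_n|_p\leq J_n/(1-\varepsilon)$ for all $v_0\in\calV_p(A,K)$ and all $n=1,\dots,N$.
\end{enumerate}
In particular, the infimum in Problem~\ref{prb} equals $J_n$.
\end{theorem}

The two parts are proved in Section~\ref{sec_analysis}.

\section{Control design and implementation}\label{sec_design}

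We first construct a causal filter. Its input $w$ will be the velocity of the predecessor, and its output $y$ a reference velocity for the follower. The distance $\int(w-y)$ is stored in a memory of capacity $\sigma V$, where $\sigma>0$ is a part of the headway.

\subsection{The memory}

The step response of the filter will be the concave function
\begin{equation}\label{eq_g}
g_\sigma(t)=V\big(1-(1-t/L)_+^r\big),\qquad L=(r+1)\sigma,\quad t\geq0,
\end{equation}
where $x_+=\max\{x,0\}$. Direct integration gives
\begin{equation}\label{eq_gnorm}
\int_0^\infty(V-g_\sigma)\,dt=\sigma V,\qquad |\dot g_\sigma|_p=V(\gamma\sigma)^{-1/r}.
\end{equation}
Let $\eta:[0,V]\to[0,L]$ be the inverse of $g_\sigma$ on $[0,L]$. It is increasing and convex, with $\eta(0)=0$, $\eta'(0)>0$ and $\int_0^V\eta=\sigma V$. For $p=\infty$ it is simply $\eta(x)=2\sigma x/V$. We give the triangle $\Pi$ the measure $\mu$, where
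\[
\Pi=\{(\alpha,\beta):0<\beta<\alpha<V\},\qquad d\mu=\eta'(\alpha-\beta)\,d\alpha\,d\beta,\qquad\mu(\Pi)=\sigma V .
\]

A \emph{memory state} is a set $\Omega\subset\Pi$ that contains, with each of its points $(\alpha,\beta)$, all $(\alpha',\beta')\in\Pi$ with $\alpha'\leq\alpha$ and $\beta'\leq\beta$. It is the filled part of the memory. Its \emph{level} is $Y(\Omega)=\sup\{\beta:(\alpha,\beta)\in\Omega\}$, with $Y(\emptyset)=0$. The level is the unique $y\in[0,V]$ for which
\begin{equation}\label{eq_level}
\Pi\cap\{\alpha<y\}\subset\Omega\subset\Pi\cap\{\beta\leq y\}.
\end{equation}
If $y=Y(\Omega)<y'=Y(\Omega')$, the triangle $\{y<\beta<\alpha<y'\}$ lies in $\Omega'\setminus\Omega$, so
\begin{equation}\label{eq_Ycont}
\int_0^{y'-y}\eta(x)\,dx\leq\mu(\Omega'\setminus\Omega).
\end{equation}
We identify states that differ by a null set and use the metric $\mu(\Omega\triangle\Omega')$. By \eqref{eq_Ycont}, $Y$ is then well defined, increasing under inclusion and uniformly continuous.

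Let $\ell(\alpha)$ be the length of the empty part $\{\beta\in(0,\alpha):(\alpha,\beta)\notin\Omega\}$ of row $\alpha$, and let
\[
R(\alpha)=\eta(\ell(\alpha))
\]
be the \emph{free capacity} of that row. It determines the state, and $\mu(\Omega)=\sigma V-\int_0^VR$. By \eqref{eq_level}, $\ell(\alpha)=0$ for $\alpha<y$ and $\ell(\alpha)\geq\alpha-y$ for $\alpha>y$. The complement of a state is closed under increasing the coordinates within $\Pi$. Hence a function with $0\leq\ell(\alpha)\leq\alpha$ belongs to a state if and only if
\begin{equation}\label{eq_rows}
\ell(\alpha')-\ell(\alpha)\geq\alpha'-\alpha\qquad\text{whenever }\alpha'>\alpha\text{ and }\ell(\alpha)>0 .
\end{equation}
Together with the convexity of $\eta$, this gives the estimate behind the smoothing. In every state with level $y$,
\begin{equation}\label{eq_slope}
R(\alpha')-R(\alpha)\geq\eta(\alpha'-y)-\eta(\alpha-y),\qquad y<\alpha<\alpha'<V .
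\end{equation}
Finally, the \emph{reflection} of a state is
\[
\Omega^*=\{(\alpha,\beta)\in\Pi:(V-\beta,V-\alpha)\notin\Omega\}.
\]
It is a state with $Y(\Omega^*)=V-Y(\Omega)$ and $\mu(\Omega^*)=\sigma V-\mu(\Omega)$. Reflection is an isometric involution that reverses inclusions.

The dynamics are as follows. When the input exceeds the level, each row between the two is filled at unit rate. When the input is below the level, each column between the two is drained at unit rate. Precisely, for a constant $w\in[0,V]$ and $t\geq0$, let $U_t^w\Omega$ be the state with free capacity
\begin{equation}\label{eq_fill}
\big(R(\alpha)-t\,\mathbf 1_{\alpha<w}\big)_+ ,
\end{equation}
and put $D_t^w\Omega=(U_t^{V-w}\Omega^*)^*$. Under the constant input $w$, the state moves in time $t$ from $\Omega$ to
\begin{equation}\label{eq_S}
S_t^w\Omega=\begin{cases}U_t^w\Omega,&w\geq Y(\Omega),\\ D_t^w\Omega,&w\leq Y(\Omega).\end{cases}
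\end{equation}
Concatenation defines $\Omega(t)$ for piecewise constant inputs. We write $R_t$ for its free capacity, and we define the \emph{output} and the \emph{content} by
\[
y(t)=Y(\Omega(t)),\qquad m(t)=\mu(\Omega(t))\in[0,\sigma V].
\]

\begin{lemma}\label{lem_memory}
The filter \eqref{eq_S} is well defined. For each initial state it extends, by continuity with respect to local $\calL_1$ convergence of the input, to all measurable $w:[0,\infty)\to[0,V]$. The extension is causal and time-invariant, $y$ is continuous, and $\Omega(\cdot)^*$ is the response to $V-w$ from $\Omega(0)^*$. Moreover, for $0\leq s\leq t$:
\begin{enumerate}[$i)$]
\item $m(t)-m(s)=\int_s^t(w-y)\,d\xi$;
\item for almost every $\alpha$,
\[
R_s(\alpha)-R_t(\alpha)\leq\big|\{\xi\in[s,t]:y(\xi)\leq\alpha<w(\xi)\}\big|,
\]
where $|\cdot|$ is Lebesgue measure, with equality if $w\geq y$ on $[s,t]$;
\item any second trajectory $(\tilde w,\tilde\Omega,\tilde y)$ satisfies
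\[
\mu\big(\tilde\Omega(t)\setminus\Omega(t)\big)+\int_s^t(\tilde y-y)_+\,d\xi\leq\mu\big(\tilde\Omega(s)\setminus\Omega(s)\big)+\int_s^t(\tilde w-w)_+\,d\xi;
\]
\item $\int_0^t\Psi(y)\,d\xi\leq\int_0^t\Psi(w)\,d\xi$ for every convex $\Psi:\R\to\R$ that is minimal at $y(0)$;
\item $\inf_{[t-L,t]}w\leq y(t)\leq\sup_{[t-L,t]}w$ if $t\geq L$.
\end{enumerate}
\end{lemma}
\BP See the Appendix. \EP

The next lemma is the central estimate. We use the conventions $0^{-r}=\infty$ and $\infty^{-r}=0$.

\begin{lemma}\label{lem_smoothing}
For every input and every initial state, $y$ is Lipschitz with constant $1/\eta'(0)$. Let $w$ be locally absolutely continuous with $w(0)=y(0)$. Then $|\dot y|_{\bar p}\leq|\dot w|_{\bar p}$ for all $\bar p\in[1,\infty]$. If $w$ has at most $K$ manoeuvres, then so has $y$, and
\begin{equation}\label{eq_smoothing}
|\dot y|_p^{-r}\geq|\dot w|_p^{-r}+\gamma K^{1-r}V^{-r}\sigma .
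\end{equation}
For $p=\infty$, \eqref{eq_smoothing} holds without any restriction on the number of manoeuvres.
\end{lemma}
\BP See the Appendix. \EP

\subsection{The spacing policy and its controller}

Split the headway as
\[
h_i=\phi_i+\lambda_i+\sigma_i,\qquad \lambda_i>0,\quad\sigma_i>0 .
\]
Vehicle $i$ runs the filter with $\sigma=\sigma_i$. Its input $w_i$ is $v_{i-1}$ clipped to $[0,V]$, and its output and content are $y_i$ and $m_i$. The \emph{delayed hysteretic spacing policy} is
\begin{equation}\label{eq_policy}
\Delta_i^{\mathrm{ref}}(t)=\int_t^{t+\phi_i}v_i(\xi)\,d\xi+\lambda_iv_i(t+\phi_i)+m_i(t).
\end{equation}
The first two terms are the delayed constant spacing and delayed constant headway policies of \cite{WHL}. The second term makes the reference smooth enough for the engine dynamics.

Write $v_i^+(t)=v_i(t+\phi_i)$, and likewise $q_i^+$ and $a_i^+$. By variation of constants, these are known at time $t$ from the vehicle's own state and past inputs. Put $z_i=y_i+v_{i-1}-w_i$, which equals $y_i$ as long as $v_{i-1}\in[0,V]$. By Lemma~\ref{lem_memory}.$i)$, the spacing error $e_i=\Delta_i-\Delta_i^{\mathrm{ref}}$ satisfies
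\begin{equation}\label{eq_error}
e_i=q_{i-1}-q_i^+-\lambda_iv_i^+-m_i,\qquad \dot e_i=z_i-v_i^+-\lambda_ia_i^+ .
\end{equation}
The signal $z_i$ is locally absolutely continuous by Lemma~\ref{lem_smoothing}. Input-output linearization as in \cite{WB,WHL} leads to the controller
\begin{equation}\label{eq_controller}
u_i=a_i^++\frac{\tau_i}{\lambda_i}\big(\dot z_i-a_i^++k_1e_i+k_2\dot e_i\big),\qquad k_1,k_2>0 .
\end{equation}

We say that the platoon starts in a \emph{steady state} with velocity $\bar v\in[0,V]$ if all velocities and all $y_i$ equal $\bar v$ at $t=0$ and, for each follower, $a_i(0)=0$, $e_i(0)=0$ and $u_i=0$ on $[-\phi_i,0)$. Rest with empty memories is the case $\bar v=0$.

\begin{theorem}\label{thm_tracking}
Consider the platoon \eqref{eq_model} with the controllers \eqref{eq_controller} and any leader.
\begin{enumerate}[$i)$]
\item For all initial conditions there is a unique solution, and $e_i\to0$ exponentially. If $v_0$ converges to a point of $[0,V]$, then every $v_i$ converges to the same point.
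\item From a steady state with velocity $\bar v$, we have $e_i\equiv0$, and
\[
\int_0^t\Psi(v_i)\,d\xi\leq\int_0^t\Psi(v_{i-1})\,d\xi
\]
for all $t\geq0$ and all convex $\Psi:\R\to[0,\infty)$ with $\Psi(\bar v)=0$.
\item If in addition $v_0$ takes values in $[0,V]$, then so does every $v_i$, and
\[
0\leq q_{i-1}(t)-q_i(t+\phi_i)\leq\Delta_i(t)\leq h_iV,\qquad t\geq0 .
\]
\end{enumerate}
\end{theorem}
\BP
The filter of vehicle $i$ is driven by vehicle $i-1$ only. Given the motion of that vehicle, the closed loop is a linear differential equation for $(q_i^+,v_i^+,a_i^+)$ with locally integrable forcing. It therefore has a unique solution. Differentiating \eqref{eq_error} and substituting \eqref{eq_controller} gives $\ddot e_i=-k_1e_i-k_2\dot e_i$, so $e_i$ and $\dot e_i$ decay exponentially. If $v_{i-1}$ converges to a point of $[0,V]$, then so does $z_i$, by Lemma~\ref{lem_memory}.$v)$. Since $\lambda_i\dot v_i^++v_i^+=z_i-\dot e_i$, the velocity $v_i$ has the same limit. This proves $i)$.

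In a steady state $e_i(0)=\dot e_i(0)=0$. Hence $e_i\equiv0$ and
\begin{equation}\label{eq_lag}
\lambda_i\dot v_i^++v_i^+=z_i,\qquad v_i^+(0)=z_i(0)=\bar v,\qquad v_i=\bar v\text{ on }[0,\phi_i].
\end{equation}
Jensen's inequality for the exponential kernel gives $\int_0^t\Psi(v_i)\leq\int_0^t\Psi(v_i^+)\leq\int_0^t\Psi(z_i)$. The excess $d=v_{i-1}-w_i$ satisfies $d\,(w_i-y_i)\geq0$, so convexity gives
\[
\Psi(y_i+d)-\Psi(y_i)\leq\Psi(w_i+d)-\Psi(w_i).
\]
Integrating and adding Lemma~\ref{lem_memory}.$iv)$ yields $\int_0^t\Psi(z_i)\leq\int_0^t\Psi(v_{i-1})$. This proves $ii)$.

If $v_{i-1}\in[0,V]$, then $z_i=y_i\in[0,V]$, and $v_i\in[0,V]$ by \eqref{eq_lag}. The three terms of \eqref{eq_policy} then lie in $[0,\phi_iV]$, $[0,\lambda_iV]$ and $[0,\sigma_iV]$. Induction on $i$ proves $iii)$.
\EP

With $\bar v=0$ and $\Psi(v)=v^2$, parts $i)$ and $ii)$ give the three objectives of \cite{WHL}: tracking, asymptotic stabilization and string stability.

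\begin{remark}
While $v_{i-1}\in[0,V]$, the controller needs only $\Delta_i$, $\dot\Delta_i$ and the vehicle's own state. The term $\dot z_i=\dot y_i$ is the derivative of an internal signal, and it is bounded by $1/\eta'(0)$ whatever is measured. If the measurement is sampled and held, \eqref{eq_S} is the exact update of the memory.
\end{remark}

\begin{remark}\label{rem_gap}
In steady state the gap is $0$ at standstill and $h_iV$ at top speed. In between it depends on the past. For $p=\infty$, \eqref{eq_level} gives $\sigma_i\bar v^2/V\leq m_i\leq\sigma_i(2\bar v-\bar v^2/V)$, that is,
\[
|\Delta_i-h_i\bar v|\leq\sigma_i\bar v\,(1-\bar v/V).
\]
Theorem~\ref{thm_static} below shows what it costs to follow a single spacing curve instead.
\end{remark}

\section{Analysis of spacing policies}\label{sec_analysis}

We first prove the two parts of Theorem~\ref{thm_main}. We then turn to two classes of conventional policies.

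\subsection{Delayed hysteretic spacing policy}

\begin{theorem}\label{thm_upper}
Let the platoon \eqref{eq_model} with the controllers \eqref{eq_controller} start in a steady state, and let $v_0$ take values in $[0,V]$. Then $|a_i|_{\bar p}\leq|a_{i-1}|_{\bar p}$ for all $\bar p\in[1,\infty]$. If $v_0$ has at most $K$ manoeuvres, or if $p=\infty$, then
\begin{equation}\label{eq_law}
|a_i|_p^{-r}\geq|a_{i-1}|_p^{-r}+\gamma K^{1-r}V^{-r}\sigma_i,\qquad i=1,\dots,N .
\end{equation}
\end{theorem}
\BP
By Theorem~\ref{thm_tracking}, $w_i=v_{i-1}$ and $z_i=y_i$. By \eqref{eq_lag}, $a_i$ is a delayed convolution of $\dot y_i$ with a probability density, so $|a_i|_{\bar p}\leq|\dot y_i|_{\bar p}$. The first-order filter \eqref{eq_lag} does not increase the number of manoeuvres, by Lemma~\ref{lem_phases} in the Appendix. The delay only adds a constant initial segment. The claims now follow from Lemma~\ref{lem_smoothing} by induction on $i$.
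\EP

\noindent{\bf Proof of Theorem~\ref{thm_main}.$ii)$. }
Choose $\lambda_i=\varepsilon(h_i-\phi_i)$ and start with empty memories. The strategy is admissible by its predecessor--follower structure and by Theorems~\ref{thm_tracking} and~\ref{thm_upper}. Summing \eqref{eq_law} over $i\leq n$ gives $|a_n|_p^{-r}\geq(1-\varepsilon)J_n^{-r}$. Since $r\geq1$, the claim follows.
\EP

\begin{remark}\label{rem_input}
Under the assumptions of Theorem~\ref{thm_upper}, $u_i=(1-\tau_i/\lambda_i)a_i^++(\tau_i/\lambda_i)\dot y_i$. A small $\lambda_i$ can thus require large inputs. If $\lambda_i\geq\tau_i$, then $|u_i|_p\leq|\dot y_i|_p$, and \eqref{eq_law} also holds with $u_i$ in place of $a_i$.
\end{remark}

\begin{remark}
Bounded tracking errors do not accumulate in the accelerations, as long as all velocities stay in $[0,V]$. Let $p=\infty$, $\sigma_i=\sigma$ and $c=2\sigma/V$. Start in a steady state and apply any inputs for which $|\ddot e_i|_\infty\leq d$. By \eqref{eq_error}, $\lambda_i\dot a_i^++a_i^+=\dot y_i-\ddot e_i$, so $|a_i|_\infty\leq f(|a_{i-1}|_\infty)+d$ with $f(x)=x/(1+cx)$. The function $f$ is increasing and subadditive, and the fixed point of $f+d$ is at most $d+\sqrt{d/c}$. Therefore
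\[
|a_n|_\infty\leq\big(|a_0|_\infty^{-1}+nc\big)^{-1}+d+\sqrt{d/c}\qquad\text{for all }n .
\]
\end{remark}

\subsection{Arbitrary spacing policies}

A follower that changes its velocity slowly falls behind or closes in. The lower bound compares this distance with the space that is left after the delays.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm_main}.$i)$. }
For $p=\infty$ the value $J_n$ does not depend on $K$, so in that case we use a leader with $K=1$. Put
\[
\Sigma_n=\sum_{i=1}^n(h_i-\phi_i),\qquad \nu_n(t)=v_n(t+\Phi_n),\qquad X_n(t)=q_0(t)-q_n(t+\Phi_n),
\]
so that $\dot X_n=v_0-\nu_n$. By Definition~\ref{def_admissible}.$i)$, $\nu_n$ and $X_n$ vanish at $t=0$, and their values on $[0,t]$ depend only on $v_0$ on $[0,t]$. Summing the bounds on the first $n$ gaps at time $t+\Phi_n$ gives
\begin{equation}\label{eq_X}
-\int_t^{t+\Phi_n}v_0\,d\xi\leq X_n(t)\leq\Sigma_nV+\int_t^{t+\Phi_n}(V-v_0)\,d\xi .
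\end{equation}
The leader could keep its velocity constant after time $t$, and this would not change $X_n(t)$. Hence
\begin{equation}\label{eq_Xends}
X_n(t)\geq0\ \text{ if }v_0(t)=0,\qquad X_n(t)\leq\Sigma_nV\ \text{ if }v_0(t)=V .
\end{equation}

Define $\theta$ by $\gamma\theta=K^{r-1}V^rA^{-r}$, and let $0<\delta<V/2$. Extend $g_\theta$ from \eqref{eq_g} by zero to negative times, and let $\zeta$ be its convolution with a smooth probability density supported in $[0,\delta]$. Then $\zeta$ rises smoothly from $0$ to $V$ in finite time. By \eqref{eq_gnorm},
\[
|\dot\zeta|_p\leq AK^{-1/p},\qquad\int_0^\infty(V-\zeta)\,dt\leq(\theta+\delta)V .
\]
We choose times $0=t_0<t_1<\dots<t_K$ inductively. For $0\leq k<K$, the leader starts at time $t_k$ the manoeuvre $v_0(t)=\zeta(t-t_k)$ if $k$ is even, and $v_0(t)=V-\zeta(t-t_k)$ if $k$ is odd. Every leader obtained from at most $K$ such completed manoeuvres belongs to $\calV_p(A,K)$. Put $f_{n,k}=V-\nu_n$ for even $k$ and $f_{n,k}=\nu_n$ for odd $k$. The induction hypothesis is that the previous manoeuvre is complete at $t_k$ and that $f_{n,k}(t_k)\geq V-\delta$ for all $n$. It holds for $k=0$.

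Suppose for the moment that the leader makes no further manoeuvre after the one that starts at $t_k$. For even $k$ and $t\geq t_k$, \eqref{eq_X} and \eqref{eq_Xends} give
\[
\int_{t_k}^t(V-\nu_n)\,d\xi=X_n(t)-X_n(t_k)+\int_{t_k}^t(V-v_0)\,d\xi\leq\Sigma_nV+\int_{t_k}^{t+\Phi_n}(V-v_0)\,d\xi .
\]
For odd $k$ they give
\[
\int_{t_k}^t\nu_n\,d\xi=X_n(t_k)-X_n(t)+\int_{t_k}^tv_0\,d\xi\leq\Sigma_nV+\int_{t_k}^{t+\Phi_n}v_0\,d\xi .
\]
In both cases
\begin{equation}\label{eq_area}
\int_{t_k}^tf_{n,k}\,d\xi\leq(\Sigma_n+\theta+\delta)V,\qquad t\geq t_k .
\end{equation}
So there is a first time $s_{n,k}>t_k$ at which $f_{n,k}=\delta$.

If $p=\infty$, take any $t_1$ after all $s_{n,0}$, and the construction is finished. If $p<\infty$, then for every $M>0$
\[
|\dot X_n(t)|\leq\frac{2|X_n|_\infty}{M}+M^{1/r}\Big(\int_t^\infty|\ddot X_n|^p\,d\xi\Big)^{1/p}.
\]
Here $X_n$ is bounded by \eqref{eq_X}, and $\ddot X_n\in\calL_p$ by Definition~\ref{def_admissible}.$iii)$. Thus $\dot X_n\to0$, which means $f_{n,k}\to0$. Choose $t_{k+1}$ after the end of the leader's manoeuvre and after all $s_{n,k}$, such that $f_{n,k}(t_{k+1})\leq\delta$ for all $n$. This restores the induction hypothesis. Later manoeuvres do not change any $\nu_n$ on $[0,t_{k+1}]$.

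On $[t_k,s_{n,k}]$ the function $f_{n,k}$ is positive and falls from at least $V-\delta$ to $\delta$. As in \cite{Nagy}, H\"older's inequality and \eqref{eq_area} give
\[
\frac r{r+1}\Big((V-\delta)^{1+1/r}-\delta^{1+1/r}\Big)\leq\int_{t_k}^{s_{n,k}}f_{n,k}^{1/r}\,|\dot\nu_n|\,d\xi\leq\big((\Sigma_n+\theta+\delta)V\big)^{1/r}\,|\dot\nu_n|_{\calL_p[t_k,t_{k+1}]} .
\]
Combining the $K$ intervals, we obtain a lower bound for $|a_n|_p$ that tends, as $\delta\to0$, to
\[
K^{1/p}\,V\big(\gamma(\Sigma_n+\theta)\big)^{-1/r}=J_n .
\]
There are finitely many $n$, so one sufficiently small $\delta$ serves all of them.
\EP

\begin{remark}\label{rem_comm}
The delays enter this proof only through $\Phi_n$. If communication lets vehicle $n$ react after a shorter time $\Phi_n'\geq0$, the same proof applies with $\Sigma_n=\sum_{i\leq n}h_i-\Phi_n'$. Even an instantaneous broadcast of the leader's state can therefore do no better than replace $h_i-\phi_i$ by $h_i$ in \eqref{eq_J}. For $p=\infty$ or $K=1$, Definition~\ref{def_admissible}.$i)$ is needed only to obtain $\nu_n(0)=X_n(0)=0$. This also follows if the vehicles do not reverse and satisfy $q_i(t+\phi_i)\leq q_{i-1}(t)$. Under these two conditions, even advance knowledge of the leader's motion does not improve on $J_n$.
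\end{remark}

Both parts of Theorem~\ref{thm_main} hold for all vehicles at once, so they can be summed.

\begin{corollary}\label{cor_energy}
Let $h_i=h$ and $\phi_i=\phi<h$. The infimum over admissible strategies of the worst-case value of $\sum_{n=1}^N|a_n|_2^2$ on $\calV_2(A,K)$ is
\[
\sum_{n=1}^N\Big(\frac1{A^2}+\frac{9n(h-\phi)}{4KV^2}\Big)^{-1}=\frac{4KV^2}{9(h-\phi)}\log N+O(1),\qquad N\to\infty .
\]
\end{corollary}

The logarithmic growth does not require counting manoeuvres. Use the policy for $p=\infty$ with $\sigma_i=\sigma$. For every leader with velocity in $[0,V]$, Theorem~\ref{thm_upper} gives
\[
|a_n|_2^2\leq|a_n|_\infty|a_n|_1\leq\frac{V\,|a_0|_1}{2n\sigma}.
\]
On $\calV_2(A,K)$ we have $|a_0|_1\leq KV$. As $\sigma\to h-\phi$, the policy designed for the peak is therefore within a factor $9/8$ of the optimal leading constant for the energy.

\subsection{Spacing policies with a single equilibrium curve}

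Most policies prescribe one gap $\Gamma_i(v)$ for each velocity, and the deviation from it is controlled by the acceleration of the predecessor. This property rules out logarithmic growth, also for nonlinear controllers that differ between vehicles.

\begin{theorem}\label{thm_static}
Consider a strategy that is admissible on $\calV_2(A,2)$ and keeps all velocities in $[0,V]$. Suppose that there are continuous functions $\Gamma_i:[0,V]\to\R$ and a constant $C$ such that, for all $i$ and all leaders in this class,
\begin{equation}\label{eq_static}
|\Delta_i-\Gamma_i(v_i)|_2\leq C|a_{i-1}|_2,\qquad|\dot\Delta_i|_2\leq C|a_{i-1}|_2 .
\end{equation}
Then some leader in the class gives $\sum_{n=0}^N|a_n|_2^2\geq c\sqrt N$, where $c>0$ depends only on $A$, $V$ and $C$.
\end{theorem}
\BP See the Appendix. \EP

\subsection{Linear spacing policies}

Under exact tracking, a linear time-invariant policy gives $\hat v_i(s)=T(s)\hat v_{i-1}(s)$. We say that $T$ is \emph{string stable with delay $\phi$ and headway $h$} if $e^{\phi s}T(s)$ is analytic and bounded by $1$ in the right half-plane, $T$ is real on the positive axis, and $T(s)=1-hs+o(s)$ as $s\downarrow0$. No bound on the order or on the length of the memory is imposed.

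\begin{theorem}\label{thm_linear}
Let all followers use the same $T$, string stable with delay $\phi$ and headway $h$. Fix a leader with $a_0\in\calL_1\cap\calL_2$ and $\int_0^\infty a_0\,dt=V$.
\begin{enumerate}[$i)$]
\item If $h>\phi$, then, uniformly over all such $T$,
\[
\sum_{n=0}^N|a_n|_2^2\geq(1-o(1))\,\frac{V^2\log^2N}{\pi^2(h-\phi)},\qquad N\to\infty .
\]
\item If $T$ is fixed and analytic at $s=0$, then for each $p$ there is $c>0$ such that $|a_n|_p\geq c\,n^{-1/(2r)}$ for all large $n$. In particular, the total energy is at least of order $\sqrt N$.
\end{enumerate}
\end{theorem}
\BP See the Appendix. \EP

The policies of \cite{WHL} have the transfer functions $e^{-\phi s}$, $(1+h_vse^{\phi s})^{-1}$ and $(1+h_vs+h_as^2e^{\phi s})^{-1}$. Part $ii)$ thus applies to each of their string stable tunings. Since $J_n$ is of order $n^{-1/r}$, the optimal decay exponent is at least twice theirs.

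\begin{remark}
Theorem~\ref{thm_static} needs a constant $C$ that is uniform along the platoon, and Theorem~\ref{thm_linear} needs a shared $T$. Linear controllers that depend on the position in the platoon, in the spirit of \cite{KD}, can reach the optimal order. With $\sigma=h-\phi$, the filters $T_i(s)=e^{-\phi s}(1+(i-1)\sigma s)/(1+i\sigma s)$ give $|a_n|_\infty\leq V/(n\sigma)$, which is asymptotically twice $J_n$. Each vehicle must then know its index, and the time constants grow without bound.
\end{remark}

\section{Numerical illustration}\label{sec_numbers}

We evaluate the bounds for the parameters $\tau=0.067$~s and $\phi=0.15$~s of the test vehicles in \cite{WHL}. We take $h=1.2$~s, $V=15$~m/s, $A=3$~m/s$^2$ and $p=\infty$. The hysteretic policy uses $\lambda=\tau$, so by Remark~\ref{rem_input} its bound also holds for the input.

For comparison, consider the delayed constant headway policy with the same $h$, behind a leader that accelerates at rate $A$ from $0$ to $V$. Since $\phi/h\leq1/e$, its impulse response is nonnegative \cite{GL}. Expanding its transfer function at $s=0$ shows that $a_n/V$ is a probability density with variance $(V/A)^2/12+n(h^2-2h\phi)$. A density bounded by $M$ has variance at least $1/(12M^2)$, and therefore
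\[
|a_n|_\infty\geq V\big((V/A)^2+12n(h^2-2h\phi)\big)^{-1/2}.
\]
Table~\ref{tab} lists the three bounds. They are evaluations of the formulas and not measurements. The hysteretic policy is within $7\%$ of the optimum for every $n$. At the tenth vehicle, its peak is about half of the lower bound for the constant headway policy.

\begin{table}[ht]
\centering
\caption{Worst-case peak acceleration of vehicle $n$ in m/s$^2$. Lower bounds are rounded down and upper bounds up.}
\label{tab}
\begin{tabular}{|l|cccc|}\hline
 & $n=1$ & $n=5$ & $n=10$ & $n=50$\\ \hline\hline
Any admissible strategy, at least & 2.11 & 0.96 & 0.57 & 0.13\\
Delayed hysteretic policy, at most & 2.16 & 1.02 & 0.61 & 0.15\\
Delayed constant headway policy, at least & 2.43 & 1.58 & 1.20 & 0.57\\ \hline
\end{tabular}
\end{table}

\section{Conclusion and recommendations}\label{sec_conclusion}

For platoons with known actuation delays, bounded gaps and predecessor--follower information, the best worst-case attenuation of accelerations has been determined exactly. The result covers the peak norm for all leaders with bounded velocity and acceleration, and the $\calL_p$ norms with $1<p<\infty$ for leaders with a given number of manoeuvres. Each vehicle contributes in proportion to the part of its headway that exceeds its delay. A delayed spacing policy with a hysteretic memory of the predecessor's velocity approaches this limit for all vehicles simultaneously. It reduces the acceleration energy per manoeuvre of a homogeneous platoon from at least order $\sqrt N$, for the policies of \cite{WHL}, to order $\log N$.

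Several questions remain. The policy has not been tested on vehicles, and the effects of radar dynamics and uncertain delays have not been analyzed. Its optimality concerns the worst case, in which the leader uses the whole range $[0,V]$. For small oscillations it may be better to give a larger share of the headway to the linear term $\lambda_i$. Finally, acceleration energy is only a proxy for fuel. It would be useful to find the memory that is optimal for a powertrain model in which the cost also depends on the velocity and on the gap.

\section*{Appendix}

This appendix contains the proofs that were postponed in Sections~\ref{sec_design} and~\ref{sec_analysis}. We begin with an elementary fact that applies both to the memory and to the first-order filter \eqref{eq_lag}.

\begin{lemma}\label{lem_phases}
Let $w$ and $y$ be continuous on $[0,\infty)$ with $w(0)=y(0)$. Suppose that $y$ is nondecreasing on every interval on which $w\geq y$, and nonincreasing on every interval on which $w\leq y$. If $w$ has at most $K<\infty$ manoeuvres, then $[0,\infty)$ splits into at most $K$ intervals, on each of which $w-y$ vanishes at the left endpoint and does not change sign. In particular, $y$ has at most $K$ manoeuvres.
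\end{lemma}
\BP
Divide $[0,\infty)$ into at most $K$ consecutive closed pieces on which $w$ is monotone. On a nondecreasing piece, once $w\geq y$, this persists to the end of the piece. Otherwise the piece would contain an interval $[s,t]$ on which $w\leq y$, with $w(s)=y(s)$ and $w(t)<y(t)$. But then $y(t)\leq y(s)=w(s)\leq w(t)$, a contradiction. Likewise, $w\leq y$ persists on a nonincreasing piece.

Cut $[0,\infty)$ at the first zero of $w-y$ in each piece that contains one. The first cut is at $0$. From a cut to the end of its piece, $w-y$ does not change sign. From the end of that piece until the next cut, it has no zero. This gives the required intervals.
\EP

\noindent{\bf Proof of Lemma~\ref{lem_memory}. }
\emph{Constant inputs.} We first check that \eqref{eq_fill} defines a state. Let $\tilde\ell$ be the new row length. Let $\tilde\ell(\alpha)>0$ and $\alpha'>\alpha$, and put $t_\alpha=t\,\mathbf 1_{\alpha<w}$. Row $\alpha'$ loses at most $t_\alpha$ of its free capacity. By the concavity of $g_\sigma$ and by \eqref{eq_rows},
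\[
\tilde\ell(\alpha')-\tilde\ell(\alpha)\geq g_\sigma(R(\alpha')-t_\alpha)-g_\sigma(R(\alpha)-t_\alpha)\geq g_\sigma(R(\alpha'))-g_\sigma(R(\alpha))\geq\alpha'-\alpha .
\]
So $\tilde\ell$ satisfies \eqref{eq_rows}.

If $w\leq Y(\Omega)$, the rows below $w$ are full and $U_t^w\Omega=\Omega$. If $w\geq Y(\Omega)$, the rows above $w$ keep a positive free capacity, so $Y(\Omega)\leq Y(U_t^w\Omega)\leq w$. The reflected statements hold for $D_t^w$. Thus the level never crosses $w$, the maps $S_t^w$ form a semigroup, and $S_t^w=D_t^wU_t^w$ on all states. By \eqref{eq_fill}, $U_t^w\Omega$ increases with $\Omega$ and with $w$. The same then holds for $D_t^w\Omega$, and hence for $S_t^w\Omega$.

\emph{Piecewise constant inputs.} During a filling step, $R_\xi(\alpha)$ decreases at unit rate when $\alpha<w$ and $R_\xi(\alpha)>0$, and it is constant otherwise. Outside the null set $\{(\xi,\alpha):\alpha=y(\xi)\}$, the condition $R_\xi(\alpha)>0$ is equivalent to $y(\xi)\leq\alpha$. This gives equality in $ii)$ on such a step, and integration over $\alpha$ gives $i)$. On a draining step, $i)$ follows by reflection, and the inequality in $ii)$ holds because $R_\xi$ increases. Adding over the steps proves $i)$ and the inequality in $ii)$. It also gives
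\begin{equation}\label{eq_time}
\mu\big(\Omega(s)\triangle\Omega(t)\big)\leq V(t-s).
\end{equation}

For $iii)$ we argue as in \cite{CT}. Let $(\bar\Omega,\bar y)$ start at time $s$ from $\Omega(s)\cup\tilde\Omega(s)$, with input $\max\{w,\tilde w\}$. By monotonicity, $\bar\Omega\supset\Omega\cup\tilde\Omega$ and $\bar y\geq\max\{y,\tilde y\}$ at all later times. Subtracting $i)$ for $\Omega$ from $i)$ for $\bar\Omega$ gives
\[
\mu\big(\bar\Omega(t)\setminus\Omega(t)\big)+\int_s^t(\bar y-y)\,d\xi=\mu\big(\tilde\Omega(s)\setminus\Omega(s)\big)+\int_s^t(\tilde w-w)_+\,d\xi ,
\]
and $iii)$ follows.

\emph{General inputs.} The space of states is complete. Indeed, a Cauchy sequence has a subsequence whose indicator functions converge almost everywhere, and the lower limit of a sequence of states is a state. Let piecewise constant inputs converge to $w$ locally in $\calL_1$. By $iii)$, applied in both directions, their states converge locally uniformly in time, and the limit does not depend on the approximation. By \eqref{eq_Ycont}, their outputs converge locally uniformly too.

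Causality, time invariance, the reflection property, $i)$, $iii)$ and \eqref{eq_time} pass to the limit. In particular, $y$ is continuous. Both sides of the inequality in $ii)$ converge in $\calL_1(0,V)$, so that inequality also persists. The integrals of its two sides over $\alpha$ are $\int_s^t(w-y)$ and $\int_s^t(w-y)_+$. These coincide if $w\geq y$ on $[s,t]$, which gives the case of equality.

For $iv)$, let $y(0)\leq\kappa\leq V$. The state $\Pi\cap\{\beta\leq\kappa\}$ has level $\kappa$, is stationary under the input $\kappa$, and contains $\Omega(0)$ by \eqref{eq_level}. Hence $iii)$ gives $\int_0^t(y-\kappa)_+\leq\int_0^t(w-\kappa)_+$. By reflection, $\int_0^t(\kappa-y)_+\leq\int_0^t(\kappa-w)_+$ for $0\leq\kappa\leq y(0)$. On $[0,V]$, the function $\Psi$ is a constant plus an integral of these two families against nonnegative measures. This proves $iv)$.

For $v)$, put $\kappa=\inf_{[t-L,t]}w$. Compare with the trajectory that starts from the empty state at time $t-L$ under the input $\kappa$. Since $\eta\leq L$, its level at time $t$ is $\kappa$. By $iii)$ its state is contained in $\Omega(t)$, so $y(t)\geq\kappa$. The upper bound follows by reflection.
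\EP

\noindent{\bf Proof of Lemma~\ref{lem_smoothing}. }
First let $w$ be locally absolutely continuous, with $w(0)=y(0)$ and at most $K<\infty$ manoeuvres. On an interval where $w\geq y$, the equality in Lemma~\ref{lem_memory}.$ii)$ shows that $\Omega$ increases, so $y$ is nondecreasing. By reflection, $y$ is nonincreasing on intervals where $w\leq y$. Lemma~\ref{lem_phases} therefore applies. We call its intervals \emph{phases}.

\emph{One phase.} By reflection it suffices to treat a phase with $w\geq y$. Let $I=[s,t]$ be an initial segment of it, and put $y_0=y(s)=w(s)$ and $y_1=y(t)$. For $\alpha<y_1$ we have $R_t(\alpha)=0$. Since $y\leq w$, Lemma~\ref{lem_memory}.$ii)$ gives
\begin{equation}\label{eq_occupation}
\big|\{\xi\in I:y(\xi)\leq\alpha\}\big|=\big|\{\xi\in I:w(\xi)\leq\alpha\}\big|+R_s(\alpha)
\end{equation}
for almost every $\alpha\in(y_0,y_1)$.

Take a partition $s=\xi_0<\dots<\xi_M=t$, and put $\alpha_j=y(\xi_j)$ and $\delta_j=\alpha_{j+1}-\alpha_j\geq0$. For each $j$ with $\delta_j>0$, define
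\[
B_j=\{\xi\in I:\alpha_j<w(\xi)<\alpha_{j+1}\},\qquad B_j'=\{\xi\geq0:\alpha_j<y_0+g_\sigma(\xi)<\alpha_{j+1}\}.
\]
The sets $B_j$ are pairwise disjoint, and so are the sets $B_j'$. Moreover $|B_j'|=\eta(\alpha_{j+1}-y_0)-\eta(\alpha_j-y_0)$. Subtract \eqref{eq_occupation} at two levels inside $(\alpha_j,\alpha_{j+1})$, apply \eqref{eq_slope} to $R_s$, and let the two levels tend to the endpoints. Since $y$ is monotone on $I$, this yields
\begin{equation}\label{eq_times}
\xi_{j+1}-\xi_j\geq|B_j|+|B_j'| .
\end{equation}
In words, the output needs at least as long to cross a band of velocities as the input and the step response together. In particular $\xi_{j+1}-\xi_j\geq\eta'(0)\delta_j$, so $y$ is Lipschitz with constant $1/\eta'(0)$.

The input crosses the whole band, because $w(s)=y_0$ and $w(t)\geq y_1$. So does $y_0+g_\sigma$. Hence
\begin{equation}\label{eq_cross}
\delta_j\leq\int_{B_j}|\dot w|\,d\xi,\qquad\delta_j=\int_{B_j'}\dot g_\sigma\,d\xi .
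\end{equation}
For $p=\infty$, \eqref{eq_times} and \eqref{eq_cross} give $\xi_{j+1}-\xi_j\geq\delta_j(|\dot w|_\infty^{-1}+|\dot g_\sigma|_\infty^{-1})$. This holds in every phase, so \eqref{eq_smoothing} follows from \eqref{eq_gnorm}.

For $p<\infty$, combine the two relations in \eqref{eq_cross} with weights $\vartheta$ and $1-\vartheta$, where $\vartheta\in[0,1]$. H\"older's inequality on the disjoint union of $B_j$ and $B_j'$, together with \eqref{eq_times}, gives
\[
\frac{\delta_j^p}{(\xi_{j+1}-\xi_j)^{p-1}}\leq\vartheta^p\int_{B_j}|\dot w|^p\,d\xi+(1-\vartheta)^p\int_{B_j'}\dot g_\sigma^p\,d\xi .
\]
Sum over $j$ and refine the partition. Since $y$ is Lipschitz, the left side tends to $\int_I|\dot y|^p$, and therefore
\begin{equation}\label{eq_onephase}
\int_I|\dot y|^p\,d\xi\leq\vartheta^p\int_I|\dot w|^p\,d\xi+(1-\vartheta)^p|\dot g_\sigma|_p^p .
\end{equation}

\emph{All phases.} Put $b_1=|\dot w|_p$ and $b_2=K^{1/p}|\dot g_\sigma|_p$. Summing \eqref{eq_onephase} over the phases gives $|\dot y|_p^p\leq\vartheta^pb_1^p+(1-\vartheta)^pb_2^p$. If $0<b_1<\infty$, the choice $\vartheta=b_1^{-r}/(b_1^{-r}+b_2^{-r})$ turns this into
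\[
|\dot y|_p^{-r}\geq b_1^{-r}+b_2^{-r}.
\]
The cases $b_1=0$ and $b_1=\infty$ follow with $\vartheta=1$ and $\vartheta=0$. By \eqref{eq_gnorm}, this is \eqref{eq_smoothing}. The argument with $\vartheta=1$ uses only $\xi_{j+1}-\xi_j\geq|B_j|$ and works for every exponent. Thus $|\dot y|_{\bar p}\leq|\dot w|_{\bar p}$ for all $\bar p\in[1,\infty]$.

\emph{General inputs.} Every measurable input is a local $\calL_1$ limit of continuous piecewise linear inputs that start at $y(0)$ and have finitely many pieces. Their outputs converge locally uniformly, which preserves the Lipschitz constant $1/\eta'(0)$. If $w$ is locally absolutely continuous with $w(0)=y(0)$, we use its linear interpolants on bounded intervals, continued as constants. Their derivatives have no larger $\calL_{\bar p}$ norm than $\dot w$. Since $|\dot y|_{\bar p}$ is lower semicontinuous under locally uniform convergence of uniformly Lipschitz functions, the bounds $|\dot y|_{\bar p}\leq|\dot w|_{\bar p}$ persist. So does \eqref{eq_smoothing} for $p=\infty$, which does not involve $K$.
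\EP

\noindent{\bf Proof of Theorem~\ref{thm_static}. }
Applying \eqref{eq_static} to the leader at rest gives $\Gamma_i(0)=0$. Now let the leader accelerate at a constant rate from $0$ to $V$. Let it hold this velocity until each follower has reached $V/2$ at some time, which happens because the gaps are bounded. Then let it brake to rest at the same rate. Choose the rate so that $|a_0|_2=A$. Put
\[
E_i=|a_i|_2^2,\qquad E=\sum_{i=0}^NE_i,\qquad P_i=\int_0^\infty v_i(V-v_i)\,dt .
\]
The number $P_0$ depends only on $A$ and $V$, since the holding time does not contribute to it.

We have $v_i\geq0$ and $q_i\leq q_0$, so $v_i\in\calL_1$. Thus $P_i$ is finite and $\Delta_i$ has a limit. Since $a_i\in\calL_2$, the velocity $v_i$ is uniformly continuous, and hence $v_i\to0$. By \eqref{eq_static}, $\Delta_i\to\Gamma_i(0)=0$. Also $\int_0^ta_i\Gamma_i(v_i)\,d\xi=\int_0^{v_i(t)}\Gamma_i(v)\,dv\to0$. Integration by parts now gives
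\[
P_i-P_{i-1}=\int_0^\infty(v_{i-1}+v_i-V)\dot\Delta_i\,dt=\int_0^\infty\dot\Delta_i^2\,dt-2\int_0^\infty a_i\big(\Delta_i-\Gamma_i(v_i)\big)\,dt .
\]
The last integral is the signed area of the loop described by $(v_i,\Delta_i)$. By \eqref{eq_static}, the right side is at most $C^2E_{i-1}+C(E_i+E_{i-1})$. Since $E\geq A^2$, we obtain
\[
P_n\leq C'E\quad\text{for all }n\leq N,\qquad C'=P_0/A^2+C^2+2C .
\]
On the other hand, $v_n$ passes from $0$ to $V/2$ and back. By the Cauchy--Schwarz inequality,
\[
\sqrt{P_nE_n}\geq\int_0^\infty\sqrt{v_n(V-v_n)}\,|a_n|\,dt\geq2\int_0^{V/2}\sqrt{v(V-v)}\,dv=\frac{\pi V^2}8 .
\]
Hence $C'E\,E_n\geq\pi^2V^4/64$ for each $n$. Summing over $n$ gives $C'E^2\geq\pi^2V^4N/64$.
\EP

\noindent{\bf Proof of Theorem~\ref{thm_linear}. }
Write $\hat a_n(\omega)=T(\mathrm j\omega)^n\hat a_0(\omega)$ for the Fourier transform of $a_n$. The function $\hat a_0$ is continuous, with $\hat a_0(0)=V$.

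For $i)$, put $\Lambda(\omega)=-\log|T(\mathrm j\omega)|^2\geq0$. For a nonzero bounded analytic function on a half-plane, the logarithm of the modulus is at most the Poisson integral of its boundary values \cite{Garnett}. Applied to $e^{\phi s}T(s)$ at $s=x>0$, this gives
\[
\frac x\pi\int_0^\infty\frac{\Lambda(\omega)}{x^2+\omega^2}\,d\omega\leq-\log|e^{\phi x}T(x)|=(h-\phi)x+o(x).
\]
Dividing by $x$ and letting $x\downarrow0$, we obtain an integral constraint of the type used in \cite{MB}:
\begin{equation}\label{eq_bode}
\int_0^\infty\frac{\Lambda(\omega)}{\omega^2}\,d\omega\leq\pi(h-\phi).
\end{equation}
Let $\omega_1=(\log N)/N$ and $\omega_2=1/\log N$. We have $\sum_{n=0}^Ne^{-n\Lambda}\geq\int_0^Ne^{-x\Lambda}dx\geq(\Lambda+1/N)^{-1}$. Plancherel's theorem therefore gives
\[
\sum_{n=0}^N|a_n|_2^2\geq\frac{V^2-o(1)}\pi\int_{\omega_1}^{\omega_2}\frac{d\omega}{\Lambda+1/N}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq_bode},
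\[
\log^2\frac{\omega_2}{\omega_1}\leq\int_{\omega_1}^{\omega_2}\frac{\Lambda+1/N}{\omega^2}\,d\omega\int_{\omega_1}^{\omega_2}\frac{d\omega}{\Lambda+1/N}\leq\Big(\pi(h-\phi)+\frac1{\log N}\Big)\int_{\omega_1}^{\omega_2}\frac{d\omega}{\Lambda+1/N}.
\]
Since $\log(\omega_2/\omega_1)=(1-o(1))\log N$, this proves $i)$. None of the error terms depends on $T$.

Part $ii)$ is the usual central limit argument. Near the origin, $\log T(s)=-hs+bs^2+O(s^3)$ with $b$ real. Hence
\[
\hat a_n(\omega/\sqrt n)\,e^{\mathrm j\omega h\sqrt n}\to Ve^{-b\omega^2}
\]
locally uniformly in $\omega$. Take a nonzero function $\psi$ whose Fourier transform is smooth, even, nonnegative and compactly supported. By Parseval's identity,
\[
\int_0^\infty a_n(t)\,\psi\Big(\frac{t-nh}{\sqrt n}\Big)\,dt\to\frac V{2\pi}\int_\R e^{-b\omega^2}\hat\psi(\omega)\,d\omega>0 .
\]
By H\"older's inequality, the left side is at most $|a_n|_p\,n^{1/(2r)}|\psi|_{\calL_r(\R)}$. This proves $ii)$.
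\EP

\end{document}
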